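# A Short Proof of the Universal Optimality Criterion for Deterministic Interference Channels with Partial Message Passing

Claude

*Autonomous unpublished manuscript*

*Abstract*—A node in a large wireless network must usually choose its rate and code from a local view of the channel. Aggarwal, Avestimehr and Sabharwal studied linear deterministic interference channels in which transmitters see two hops, receivers see three hops, and an existing link may have any non-negative integer gain. They proved that local decisions can attain the sum-capacity for all gains exactly when every connected component of the topology is one-to-many or fully-connected. Their converse treats eleven three-user topologies separately. This paper replaces those cases by one construction with gains 0, 1 and 2, in which changing a single direct gain forces two other transmitters to change their rates. Both directions of the theorem are proved in full, with all outer bounds derived from Fano's inequality.

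## I. INTRODUCTION

When no node knows the whole state of a network, each transmitter acts on the part that it can see. It is then natural to ask for which networks such decisions lose nothing against a centralized design.

Aggarwal, Liu and Sabharwal [1], [2] made this question precise through a message passing protocol. After 1.5 rounds of the protocol, transmitters know the links within two hops and receivers know those within three. For the linear deterministic model, Aggarwal, Avestimehr and Sabharwal [3] then determined the topologies on which this information suffices to reach the sum-capacity for all gains. Their converse lists the sixteen three-user topologies, refutes eleven of them one by one, and reduces larger networks to that list. Their later paper [4, Theorem 3] extends the criterion to normalized sum-capacity and to Gaussian networks, again by treating the three-user topologies individually. These are the closest earlier proofs that I know. The achievability argument of [3] relies on the one-to-many capacity theorem of Bresler, Parekh and Tse [5].

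This paper proves the theorem of [3] with no list of topologies. The converse rests on one rule:

> If a universally optimal strategy exists, user $b$ interferes with user $a$, and a third user $c$ is linked to $a$ in either direction, then the transmitters of $a$ and $b$ both reach the receiver of $c$.

To see why, choose gains so that $a$ takes the whole channel when the direct link of $c$ is off, but must yield to $b$ when that link is on. Both transmitters must then be able to see that link. The classification of components follows from the rule in a few lines, for any number of users. For achievability, a short chain-rule computation replaces the appeal to [5].

The rule and the single construction behind it are the contribution of this paper. The device of setting an unseen gain to zero comes from [2], [3]. The transmission strategy is that of [3], and the value of the one-to-many sum-capacity is due to [5]. The two-user rate bounds are of the type found by El Gamal and Costa [6]. All of these are proved here where they are needed.

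Section II fixes the model, Section III proves the theorem, and Section IV concludes. The rule is established in Appendix A.

## II. PROBLEM FORMULATION

There are $K$ users, and user $i$ consists of a transmitter $T_i$ and a receiver $D_i$. For $i\ne j$, write $i\to j$ if the *topology* contains a link from $T_i$ to $D_j$. Users $i$ and $j$ are *neighbors* if $i\to j$ or $j\to i$, and we write $i\leftrightarrow j$ if both hold. All direct links are present. Put

$$O(i)=\{i\}\cup\{j:i\to j\},\qquad I(j)=\{j\}\cup\{i:i\to j\}.$$

A *state* $H=(n_{ij})$ assigns a non-negative integer gain to each link, with $n_{ij}=0$ for absent links. As in [3], a link that is present may have gain zero, and it still carries protocol messages.

The input of $T_i$ consists of binary levels $X_{i,1},X_{i,2},\ldots$, most significant first. Level $k$ reaches $D_j$ if $k\le n_{ij}$, and it arrives at height $n_{ij}-k+1$. Bits arriving at the same height are added modulo 2. Thus $Y_j=\sum_i V_{ij}$, where $V_{ij}$ is a shifted copy of the top $n_{ij}$ levels of $T_i$.

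After 1.5 rounds, $T_i$ knows exactly the links entering the receivers in $O(i)$, with their gains and the identities of their endpoints. The receiver $D_j$ knows the views of all transmitters in $I(j)$. In particular, for $i\ne j$,

$$T_i \text{ knows } n_{jj}\quad\Longleftrightarrow\quad i\to j. \tag{1}$$

A *strategy* determines each node's sequence of encoders or decoders from its view. Messages are independent and uniform. The rate $R_i$ is the limit of the number of message bits per channel use as the block length $N$ grows. Codes are *reliable* if all error probabilities tend to zero. The rate tuples of reliable codes designed with full information form a bounded set, which is closed by a diagonal argument. Their largest sum $C_{sum}(H)$ is therefore attained.

**Definition 1** ([2], [3]). *A strategy is universally optimal for a topology if, in every state $H$ of that topology, it is reliable and satisfies $\sum_i R_i=C_{sum}(H)$.*

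From now on, signals denote blocks of length $N$, and $h$ denotes entropy divided by $N$. Terms that vanish as $N\to\infty$ are omitted. Reliable codes satisfy

$$R_j\le h(V_{jj})\le n_{jj}, \tag{2}$$

$$R_j\le h(V_{jj}+V_{ij})-h(V_{ij})\qquad(i\ne j). \tag{3}$$

For (2), reveal all interfering signals to $D_j$ and apply Fano's inequality. For (3), reveal all of them except $V_{ij}$. By independence, the right side of (3) is the normalized mutual information between $V_{jj}$ and $V_{jj}+V_{ij}$. If $n_{ij}=n_{ii}$, then $h(V_{ij})=h(V_{ii})\ge R_i$, so (3) gives

$$R_i+R_j\le h(V_{jj}+V_{ij})\qquad\text{when } n_{ij}=n_{ii}. \tag{4}$$

## III. TOPOLOGIES THAT ADMIT A UNIVERSALLY OPTIMAL STRATEGY WITH 1.5 ROUNDS

The criterion involves two kinds of connected component.

**Definition 2.** *A component is one-to-many if one user, the hub, has a cross link to every other user of the component, and the component has no further cross links.*

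**Definition 3.** *A component is fully-connected if $i\leftrightarrow j$ for all distinct users $i,j$ in it.*

**Theorem 1** ([3]). *In the model of Section II, a topology admits a universally optimal strategy if and only if each of its connected components is one-to-many or fully-connected. Necessity holds even if all nodes are told the entire topology. Sufficiency needs only the local views.*

*Proof:* We begin with necessity. The following lemma is proved in Appendix A.

**Lemma 1.** *Suppose that a topology admits a universally optimal strategy, possibly with the topology known to all nodes. If $a,b,c$ are distinct, $b\to a$, and $c$ is a neighbor of $a$, then $a\to c$ and $b\to c$.*

For such a triple, apply the lemma twice more, with $c$ in the role of $a$. The link $a\to c$ and the neighbor $b$ give $c\to b$. The link $b\to c$ and the neighbor $a$ give $c\to a$. Hence

$$b\to a \ \text{ and }\ c\ne b \text{ is a neighbor of } a\quad\Longrightarrow\quad c\leftrightarrow a\ \text{ and }\ c\leftrightarrow b. \tag{5}$$

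Suppose that a component contains a two-way pair. Extend the pair to a maximal set $Q$ of users that are pairwise linked in both directions. If some $c\notin Q$ had a neighbor $a\in Q$, then (5), applied to each $b\in Q\setminus\{a\}$, would let us add $c$ to $Q$. So $Q$ is the whole component, which is fully-connected.

Suppose instead that a component with at least two users has no two-way pair. By (5), any user entered by a cross link has only one neighbor. Take a link $b\to a$. No cross link enters $b$, since it would have to come from $a$. Thus every neighbor of $b$ is entered by a link from $b$ and has no other neighbor. The component is one-to-many with hub $b$. This proves necessity.

For sufficiency, define

$$J_{ij}=\{k\ge1: n_{ij}-n_{jj}<k\le n_{ij}\},\qquad F_i=\{1,\ldots,n_{ii}\}\setminus\bigcup_{j:\,i\to j}J_{ij}.$$

The set $J_{ij}$ consists of the levels of $T_i$ that land on the desired signal of $D_j$. Agree in advance on a sum-capacity-achieving code sequence for every finite set of user identities and every gain matrix on it. With $S=O(i)$, the transmitter $T_i$ acts as follows.

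1) If $S=\{i\}$, or if $I(j)=\{i,j\}$ for all $j\in S$, it sends uncoded bits on the levels in $F_i$ and zeros elsewhere.

2) If $|S|\ge2$ and $I(j)=S$ for all $j\in S$, it uses its part of the agreed code for the gain matrix on $S$.

3) Otherwise it sends zeros, at rate zero.

These rules depend only on the view of $T_i$, which $D_i$ also knows. Components do not interact, so it suffices to check optimality on each one. In a fully-connected component with at least two users, every node knows all gains of the component, and rule 2 attains its sum-capacity.

Now take a one-to-many component with users $1,\ldots,L$ and hub 1, allowing $L=1$. All users follow rule 1 and every desired bit arrives without collision. The sum rate is

$$|F_1|+\sum_{j=2}^L n_{jj}. \tag{6}$$

To see that no reliable code does better, put $g_k=h(X_{1,k}\mid X_{1,1},\ldots,X_{1,k-1})\in[0,1]$. The chain rule gives $h(V_{1j})=\sum_{k\le n_{1j}}g_k$. For $j\ge2$, the part of $Y_j$ above height $n_{jj}$ consists of the hub's levels $k\le n_{1j}-n_{jj}$. Therefore $h(Y_j)\le n_{jj}+\sum_{k\le n_{1j}-n_{jj}}g_k$, and (2) and (3) yield

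$$R_1\le\sum_{k\le n_{11}}g_k,\qquad R_j\le n_{jj}-\sum_{k\in J_{1j}}g_k\quad(j\ge2).$$

Add these inequalities. Each $g_k$ with $k\le n_{11}$ and $k\notin F_1$ is subtracted at least once, so the total is at most (6). ∎

**Remark 1.** As noted in [3], the strategy is also reliable on all other topologies, so the nodes need no promise about the network. Here is a verification.

A user following rule 1 with $|S|\ge2$ hears no interference. If $S=\{i\}$, an interferer $k$ cannot follow rule 2, since that would require $i\to k$. So $k$ is silent or avoids $J_{ki}$.

If $i$ follows rule 2, then $D_i$ hears only $S$. Each $k\in S$ has $I(k)=S\subseteq O(k)$, so it either uses the agreed code for $S$ or is silent. The receiver $D_i$ knows which users are silent, and it adds to its output the contributions of codewords for independent dummy messages of those users. This restores the distribution for which its decoder was designed. Fixing the best dummy messages makes the decoder deterministic.

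## IV. CONCLUSIONS

With 1.5 rounds of message passing, every topology that fails to admit a universally optimal strategy fails for the same reason: in one three-user construction, some transmitter must react to a direct gain that it cannot see. This observation replaces the case analysis of [3]. The paper does not address longer protocols, or the Gaussian results of [4].

## APPENDIX A
## THE THREE-USER CONSTRUCTION

*Proof of Lemma 1:* Let $e=1$ if $a\to b$, and $e=0$ otherwise. Define a state $H$ by

$$n_{aa}=n_{cc}=2,\qquad n_{bb}=n_{ba}=1,\qquad n_{ab}=e,$$

with gain 2 on one existing cross link between $a$ and $c$, and gain zero on every other link of the network. Let $H'$ be the same state with $n_{cc}=0$. By (2), users with direct gain zero have rate zero.

In either state, consider any reliable code and put $u=h(X_{a,1})\le1$. We have

$$V_{aa}+V_{ba}=(X_{a,1},\;X_{a,2}+X_{b,1}),\qquad V_{bb}+V_{ab}=X_{b,1}+eX_{a,1}.$$

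So (4) gives $R_a+R_b\le 1+u$. If $e=1$, then (3) also gives $R_b\le1-u$. In both states, therefore,

$$R_a+(1+e)R_b\le2. \tag{7}$$

Now let $R$ and $R'$ be the rate tuples that the universally optimal strategy uses in $H$ and $H'$.

*In $H$, we have $R_b=1$ and $R_a\le1$.* With $a$ silent, users $b$ and $c$ achieve sum rate 3, so $R_a+R_b+R_c\ge3$. Applying (4) to the chosen link between $a$ and $c$ gives $R_a+R_c\le2$, and (2) gives $R_b\le1$. Hence $R_b=1$, and then $R_a\le1$ by (7).

*In $H'$, we have $R'_b=0$ and $R'_a=2$.* User $a$ alone achieves rate 2, so $R'_a+R'_b\ge2$. If $e=1$, the claim follows from (7). If $e=0$, then by (1) the transmitter $T_a$ cannot distinguish $H'$ from the state $H''$ in which $n_{bb}$ is also zero. In $H''$ only $a$ can have positive rate, so it must use rate 2. Thus $R'_a=2$, and $R'_b=0$ by (7).

Both $T_a$ and $T_b$ use different rates in two states that differ only in $n_{cc}$. Both must therefore know $n_{cc}$, and (1) gives $a\to c$ and $b\to c$. ∎

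**Remark 2.** The same construction gives the unbounded loss mentioned in the abstract of [3]. Multiply all gains by a positive integer $m$, so that each level becomes a group of $m$ levels and all the rate bounds scale by $m$. Suppose that a reliable strategy is within $\Delta<m/2$ of the sum-capacity in each of $H,H',H''$. The steps above give

$$R_b\ge m-\Delta>\Delta\ge R'_b,$$

$$R_a\le 2m-(1+e)(m-\Delta)<2m-(1+e)\Delta\le R'_a.$$

Again $a\to c$ and $b\to c$ follow. A topology excluded by Theorem 1 has a triple for which this conclusion fails. On such a topology, for every $m$, each strategy that is reliable in all states loses at least $m/2$ in some state with gains at most $2m$.
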